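\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Loc}{\mathcal{S}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\tcost}{\widetilde{\mathrm{cost}}}
\newcommand{\algo}{\textsc{AnchorSketch}}

\title{Contrastive explanations for private clustering\\ with optimal additive error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
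A contrastive explanation tells an agent how much the optimal $k$-median or $k$-means cost would rise if one center were placed where the agent wants it. Nguyen, Vetzler, Kraus and Vullikanti estimate such fixed-center costs under $\epsilon$-differential privacy, with ratios close to $8$ and $25$, additive error $(k/\beta)^{O(1)}\mathrm{polylog}(n/\beta)/\epsilon$, and failure probability $\beta$. We give a polynomial-time mechanism whose additive error is $O(\log(n/\beta)/\epsilon)$ for all $n$ agents at once. This bound depends on neither $k$ nor the dimension, and we prove that it is optimal. Up to a factor $1+\alpha$, for any fixed $\alpha>0$, the ratios are $1.71955$ and $11/3$, the best published without privacy or a fixed center. The explanation itself is correct up to an $\alpha$ fraction of the fixed-center cost plus the same additive error, although it is the difference of two quantities that are hard to approximate.
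\end{abstract}

\section{Introduction}

Suppose that a county opens $k$ clinics, placed to minimize the travel of its residents. A resident may ask why there is no clinic at some site $z_i$. One useful answer is the price of granting the request, $\OPT_i-\OPT$, where $\OPT$ is the optimal clustering cost and $\OPT_i$ is the optimal cost with a center at $z_i$. This is a contrastive explanation~\cite{ZPB24}. The answer depends on everyone's address, and all $n$ residents may ask and then compare answers. The answers should therefore be differentially private (DP) as a whole.

Nguyen, Vetzler, Kraus and Vullikanti~\cite{NVKV24} introduced this problem, and answered every request from one private coreset. Their main theorem (Theorem~3 there) says that for a fixed agent, with probability $1-\beta$, the reported fixed-center cost is at most
\begin{equation}\label{eq:old}
(1+\alpha)w''\cdot\OPT_i+w''\cdot O_{p,\alpha}\big((k/\beta)^{O_{p,\alpha}(1)}\mathrm{polylog}(n/\beta)/\epsilon\big).
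\end{equation}
Here $w''$ is the ratio of a non-private fixed-center algorithm. They obtain $w''=8$ for $k$-median ($p=1$) and any $w''>25$ for $k$-means ($p=2$).

Better ingredients would improve~\eqref{eq:old}, but two limitations would remain. A coreset reveals $k$ good centers, and releasing these privately forces an additive error at least linear in $k$~\cite{GLMRT10,CNX21}. Also, the difference of two constant-factor approximations may be wrong by a constant multiple of $\OPT$, so~\eqref{eq:old} says little about the explanation. This leads to our question: \emph{can all the explanations be accurate, at a price of privacy that does not grow with the number of clusters?}

\medskip\noindent\textbf{Our contributions.}
\begin{enumerate}
\item We give a polynomial-time $\epsilon$-DP mechanism, \algo{}, that estimates $\OPT$ and every $\OPT_i$ with additive error $t=O_{p,\alpha}(\log(n/\beta)/\epsilon)$. The ratio is $1.71955(1+\alpha)$ for $k$-median and $\frac{11}{3}(1+\alpha)$ for $k$-means (Theorem~\ref{thm:main}, Corollaries~\ref{cor:median} and~\ref{cor:means}).
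\item We prove that every explanation is within $\alpha\OPT_i+t$ of $\OPT_i-\OPT$. No approximation ratio enters this bound (Theorem~\ref{thm:main}).
\item We show that $t$ is optimal up to a constant factor. We also show that, for $k$-means, the term $\alpha\OPT_i$ cannot be replaced by $\alpha(\OPT_i-\OPT)$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:lower}).
\end{enumerate}
The proofs omitted from Section~\ref{sec:mech} are given in full in the appendices.

\section{Related Work}

Patel, Shokri and Zick~\cite{PSZ22} study private explanations of black-box models. Kulkarni~\cite{Kul26} converts private centers into an explainable clustering, which is a different notion of explanation. To our knowledge,~\eqref{eq:old} is the only previous guarantee for private fixed-center costs.

Ghazi, Kumar and Manurangsi~\cite{GKM20} construct the coreset used in~\cite{NVKV24}. With it they nearly match any non-private ratio, at an additive error polynomial in $k$. A constant ratio is possible with error nearly linear in $k$~\cite{CNX21,DHS24}. These algorithms release centers, so the lower bounds of~\cite{GLMRT10,CNX21} apply to them. Gogate, Tomashevsky and Zhou~\cite{GTZ26} release the unconstrained optimal value on data streams.

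Without privacy, the best published Euclidean ratios are due to Byrka et al.~\cite{BGH26b}, building on~\cite{BGH26a}. Our numerical ratios come from their bounds on the linear relaxation.

Instances on which losing a center raises the cost by a constant factor were studied by Ostrovsky et al.~\cite{ORSS06}. They admit an approximation scheme~\cite{ABS10}, and have been considered under privacy~\cite{SSS20}. Handling them separately from instances that can absorb a few extra centers is an idea from~\cite{LS16,CGL25}. We use the same division. What is new is a private test for it, and a summary of the first kind of instance whose errors do not add up over the $k$ clusters.

We borrow several other tools. Our anchors follow the greedy balls of Mettu and Plaxton~\cite{MP00}, used privately in~\cite{DHS24}. Their privacy proof is the subsampling argument of Ghazi et al.~\cite{GKKMS24}. The sketch combines exponential grids~\cite{HM04,GKM20}, subtraction of the cost of a reference center~\cite{FL11}, and the small-database mechanism~\cite{BLR08,Roth10}.

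\section{Preliminaries}

Fix $p\ge1$. Let $\B$ be the Euclidean unit ball and $B(y,r)$ the closed ball of radius $r$ about $y$. The dataset is $X=(x_1,\dots,x_n)$, with $x_i\in\B\subset\R^d$. Throughout, $n\ge2$, $1\le k\le n$, $0<\alpha,\epsilon\le1$ and $0<\beta\le1/2$.

\begin{definition}[Clustering with a fixed center]
Let $\cost_X(S)=\sum_{x\in X}\dist(x,S)^p$. A nonempty set $S$ is \emph{feasible for} $z\in\B$ if $|S|\le k$ and $z\in S$. We also allow $z=\bot$, which drops the condition $z\in S$. Let $\OPT_X(z)$ be the least cost of a feasible set. Write $\OPT=\OPT_X(\bot)$, and $\OPT_i=\OPT_X(z_i)$ for the request $z_i\in\B$ of agent $i$. Write $\OPT^{[j]}$ for the unconstrained optimum with $j$ centers.
\end{definition}

Centers can always be taken in $\B$, so each point costs at most $2^p$. The requests may depend on $X$, but not on the coins of our mechanism.

\begin{definition}[Rounding factor]\label{def:round}
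For a finite set $\mathcal F$ of facilities and costs $\kappa(x,f)$, the standard relaxation is
\[
\min\Big\{\sum_{x\in X,\,f\in\mathcal F}\kappa(x,f)\,\xi_{xf}\ :\ \sum_f\xi_{xf}=1\ \ \forall x,\quad 0\le\xi_{xf}\le y_f,\quad \sum_fy_f\le k\Big\}.
\]
Let $\LP$ be its value when the facilities are points and $\kappa(x,f)=\|x-f\|^p$. We call $w\ge1$ a \emph{rounding factor} if for each $\alpha>0$ there is an integer $k_+=k_+(p,\alpha)\ge0$ such that $\OPT^{[k+k_+]}\le(1+\alpha/2)\,w\cdot\LP$ for all $X$, $\mathcal F$ and $k$, in every dimension.
\end{definition}

Lemma~\ref{lem:gap} shows that $8^p$ is a rounding factor, so we always assume $w\le8^p$.

\medskip\noindent\textbf{Privacy model.}
The size $n$ is public, and datasets are neighbors if they differ in one entry. A mechanism is $\epsilon$-DP if the probability of each event changes by a factor of at most $e^\epsilon$ between neighbors. We use the Laplace mechanism, composition and post-processing~\cite{DR14}. We also use the exponential mechanism. Given $N$ outcomes and a score of sensitivity $\Delta$, it is $\epsilon$-DP, and with probability $1-\beta$ its score is within $2\Delta\ln(N/\beta)/\epsilon$ of the best~\cite{DR14}.

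\begin{definition}[Private explanations]
The task is to publish one $\epsilon$-DP summary of $X$ from which a number $\hC(z)$ can be computed for each $z\in\B\cup\{\bot\}$. Write $\hC=\hC(\bot)$ and $\hC_i=\hC(z_i)$. The explanation of agent $i$ is $\hC_i-\hC$.
\end{definition}

The numbers $\hC$ and $\hC_i$ correspond to $\cost(S_\epsilon)$ and $\cost(S^{(i)}_\epsilon)$ in~\cite{NVKV24}. As there, they are estimates computed from a summary, and no fixed-center solution is released. That paper also publishes $k$ unconstrained centers. Any private clustering algorithm can supply these with half of the budget, and we claim no improvement for them.

\medskip\noindent\textbf{Dimension reduction.}
Let $0<\eta<1/2$ and $m=\Theta(\eta^{-2}\log(n/\beta))$. Let $\Pi:\R^d\to\R^m$ be a suitably scaled Gaussian map, followed by projection onto the unit ball. By the Johnson--Lindenstrauss lemma, with probability $1-\beta/4$ the map $\Pi$ multiplies all distances in $X\cup\{0,z_1,\dots,z_n\}$ by factors in $[1-\eta,1]$. Kirszbraun's theorem extends a Lipschitz map between subsets of Euclidean spaces to the whole space, with the same constant (see~\cite{MMR19} for its use in clustering). Apply it to $\Pi$ on this finite set, and to its inverse. This gives
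\begin{equation}\label{eq:jl}
(1-\eta)^p\,\OPT_X(z)\le\OPT_{\Pi X}(\Pi z)\le\OPT_X(z)\qquad\text{for }z\in\{\bot,z_1,\dots,z_n\}.
\end{equation}

\noindent\textbf{Grids.}
In $\R^m$ let $\N_r=\B\cap(r/\sqrt m)\mathbb Z^m$. Rounding coordinates toward zero maps $\B$ to $\N_r$ and moves each point by at most $r$. The unit ball has volume at most $(5/\sqrt m)^m$. So a ball of radius $Rr$ meets at most $(5R+5)^m$ cells of a cubical grid whose cells have diameter $r$, and contains at most that many points of $\N_r$. We count real arithmetic operations and exact random draws at unit cost.

\section{\algo{} Mechanism}\label{sec:mech}

The mechanism distinguishes two kinds of input. On a \emph{flat} input one center can be removed almost for free, so every explanation is close to zero. On a \emph{clustered} input, all but constantly many centers can be placed at privately chosen \emph{anchors}. Each anchor is slightly misplaced, and the total resulting cost can grow with $k$. However, this cost is almost the same for all requests, and we remove it by contracting the points near the anchors. What remains is to estimate the effect of changing constantly many centers.

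Let $\eta$ be $\alpha/(k_++1)$ times a sufficiently small constant, and let $K$ be a sufficiently large constant, both constants depending only on $p$. Put
\[
t_0=\eta^{-K}\ln(n/\beta)/\epsilon,\qquad s_0=\eta^{-2p-1},\qquad s=\lceil\eta^{-2p-3}\rceil,\qquad \epsilon_0=\epsilon/6 .
\]
A \emph{noisy} value is the value plus independent Laplace noise of scale $2^{p+1}/\epsilon_0$.

\begin{algorithm}[ht]
\caption{\algo{}. \textbf{Input:} $X,k,\epsilon,\alpha,\beta$ and a rounding factor $w$. \textbf{Output:} the function $\hC(\cdot)$.}
\label{alg}
\begin{algorithmic}[1]
\STATE If $n\le t_0$, return the constant function $2^pn$. Otherwise replace $X$ by $\Pi X$.
\STATE $\tilde L\gets\max\{0,\text{noisy }L(X)\}$; \quad $\Phi\gets24^p(\tilde L+t_0)$; \quad $\lambda\gets\eta^{2p+2}\Phi$
\STATE Compute the set $H$ of anchors.
\IF{$|H|<k-s_0$ (the flat case)}
\STATE $V(z)\gets(1+\alpha/2)\,w\tilde L$ for all $z$
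\ELSE
\STATE (The clustered case.) Compute the contraction $Y$, a noisy value $\tilde\Gamma$ of $\Gamma$, and the sketch $\tcost$.
\STATE $V(z)\gets\tilde\Gamma+\min\{\tcost(S):S\in\Loc,\ \pi(z)\in S\}$, with no condition on $S\in\Loc$ if $z=\bot$
\ENDIF
\STATE \textbf{return} $\hC(z)=(1+\alpha/10)\,(V(\Pi z)+t_0)$
\end{algorithmic}
\end{algorithm}

If the minimum in line~8 is over an empty set, we use $V(\bot)$, or $0$ when $\Loc$ is empty. The components, all in $\R^m$, are as follows.

\begin{itemize}
\item \textbf{Scale.} $L(X)$ is the value of a version of the standard relaxation whose facilities do not depend on the data. Lemma~\ref{lem:lp} defines it and shows that it has sensitivity $2^p$.

\item \textbf{Anchors.} Let $T=60m$. Process the levels $r=1,\frac12,\frac14,\dots$ while $r\ge1/n$. The candidates at level $1$ are all points of $\N_1$. At a level $r<1$ they are the points of $\N_r$ within $11r$ of a point accepted at level $2r$. At each level draw a fresh sample $X_r$, keeping each data point independently with probability $q_r=Tr^p/\lambda$. Scan the candidates $y$ in a fixed order. Skip $y$ if it is within $4r$ of a point already accepted at this level. Otherwise accept it with probability
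\[
\min\big\{1,\ 2^{|X_r\cap B(y,2r)|-T}\big\}.
\]
End the level if $n$ points have been accepted. A point $a$ accepted at level $r$ gets the radii $r_a=r$ and $\rho_a=r/\eta^2$. Finally, scan all accepted points by increasing radius, and keep $a$ if $B(a,3\rho_a)$ is disjoint from the corresponding balls of the points already kept. The kept points form $H$.

\item \textbf{Contraction.} For $a\in H$ let $G_a=X\cap B(a,\rho_a)$. Let $A$ be the set of anchors for which the noisy value of $\cost_{G_a}(a)$ is at most $(200^p+1)\lambda$. Form $Y$ from $X$ by moving all of $G_a$ to $a$, for each $a\in A$. Let $\Gamma=\sum_{a\in A}\min_c\cost_{G_a}(c)$.

\item \textbf{Local solutions.} For $y\in\B$ let $a_y$ be a nearest anchor. Put $\pi(y)=a_y$ if $\dist(y,H)\le1/n$. Otherwise let $\pi(y)$ be the rounding of $y$ to $\N_{\eta^3r}$, where $r$ is the power of two with $r\le\dist(y,H)<2r$. Let $U$ be the union of $H$ and the sets $\N_{\eta^3r}\cap B(a,3r)$, over $a\in H$ and powers of two $r\in[\frac1{2n},2]$. Then $\pi$ maps $\B$ into $U$. Call $S$ \emph{local} if $|S\setminus H|\le s$ and $|H\setminus S|\le s$. Let $\Loc$ be the family of local sets $S\subseteq U$ with $1\le|S|\le k$. If $H=\emptyset$, let $\Loc=\emptyset$.

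\item \textbf{Sketch.} Skip this step if $\Loc=\emptyset$. For $v\in U$ put $\ell_v=\dist(v,H)/\eta$ and
\[
f_S(v)=\min\Big\{\frac{\dist(v,S)}{\ell_v},1\Big\}^p-\min\Big\{\frac{\dist(a_v,S)}{\ell_v},1\Big\}^p,
\qquad g(S)=\sum_{v\in\pi(Y)}\ell_v^p\,f_S(v).
\]
Here $\pi(Y)$ is a multiset, and $f_S(v)=0$ for $v\in H$. Let $M=\eta^{-O_p(1)}$ be as in Lemma~\ref{lem:sparse}. Consider all functions $S\mapsto\frac WM\sum_{j=1}^Mf_S(v_j)$ with $v_1,\dots,v_M\in U$ and an integer $0\le W\le n(2/\eta)^p$. Select one, $\tilde g$, by the $\epsilon_0$-DP exponential mechanism with score $-\max_{S\in\Loc}|\tilde g(S)-g(S)|$. Let $n_a$ count the points $v\in\pi(Y)$ with $a_v=a$, and let $\tilde n_a$ be its noisy value. Define
\[
\tcost(S)=\sum_{a\in H}\tilde n_a\dist(a,S)^p+\tilde g(S).
\]
\end{itemize}

The published summary consists of $\Pi$, the anchors and their radii, the noisy values, and $\tilde g$.

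\begin{theorem}\label{thm:priv}
\textbf{Privacy of the summary.} \algo{} is $\epsilon$-DP.
\end{theorem}

\begin{proof}
Fix a level $r$ of the anchor step and the outcome of the earlier levels. Fix also a sequence of decisions at this level, and add one point to the sample $X_r$. No rejection becomes more likely. The accepted balls $B(y,2r)$ are disjoint, so at most one acceptance probability changes, and it at most doubles. Hence the probability of the sequence at most doubles.

Now let $X$ and $X'$ be neighbors, and let $P$ be the probability of the sequence when the level is run on their $n-1$ common points. Under both $X$ and $X'$ its probability lies in $[(1-q_r)P,(1+q_r)P]$. We always have $\Phi\ge t_0$, and so $\lambda\ge6T/\epsilon_0$. Thus $q_r\le1/2$ and the level is $3q_r$-DP. All levels together cost $\sum_r3q_r\le6T/\lambda\le\epsilon_0$.

Given the earlier outputs, each of $L(X)$, $(\cost_{G_a}(a))_{a\in H}$, $\Gamma$ and $(n_a)_{a\in H}$ has $\ell_1$-sensitivity at most $2^{p+1}$. For the last three, this is because the groups $G_a$ are disjoint and each point of $\pi(Y)$ depends on one data point. The bound persists if $L(X)$ and $\Gamma$, which have sensitivity $2^p$, are computed deterministically to within $1$. The score of $\tilde g$ has sensitivity at most $2(2/\eta)^p$. So there are at most six steps that read the data, and each is $\epsilon_0$-DP.
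\end{proof}

The summary does not depend on the requests. An agent's explanation is computed from the summary and the agent's own request, so it also satisfies the exclusion version of DP defined in~\cite{NVKV24}.

\medskip\noindent\underline{\textbf{Running Time Analysis.}}
Each level of the anchor step has at most $n\cdot60^m$ candidates, and $|H|=O(n\log n)$. Hence $|U|=\eta^{-O(m)}$. The family $\Loc$ has at most $(|U|+1)^{2s}$ members, and there are at most $(n(2/\eta)^p+1)|U|^M$ choices for $\tilde g$. Both are searched exhaustively. The value $\Gamma$ is a sum of convex minimization problems, and $L(X)$ is computed by Lemma~\ref{lem:lp}. This proves the following.

\begin{theorem}\label{thm:time}
\textbf{Running time.} The summary and all $n$ explanations are computed in time $(n/\beta)^{O_{p,\alpha}(1)}d$.
\end{theorem}

\noindent\underline{\textbf{Utility Analysis.}}
The next theorem is our main result. It is proved in Appendix~\ref{app:main}.

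\begin{theorem}\label{thm:main}
\textbf{Accuracy of costs and explanations.} Let $w$ be a rounding factor. There is
\[
t=O_{p,\alpha}\big(\log(n/\beta)/\epsilon\big)
\]
such that, with probability at least $1-\beta$, the following hold for all agents $i$ simultaneously.
\begin{enumerate}
\item[(i)] $\OPT_i\le\hC_i\le(1+\alpha)w\,\OPT_i+t$, and $\OPT\le\hC\le(1+\alpha)w\,\OPT+t$.
\item[(ii)] $\hC_i-\hC\ge0$, and $\big|(\hC_i-\hC)-(\OPT_i-\OPT)\big|\le\alpha\OPT_i+t$.
\end{enumerate}
\end{theorem}

Part~(ii) holds already with the elementary factor $w=8^p$. It shows that the explanation is positive whenever $(1-\alpha)\OPT_i>\OPT+t$. The corresponding statement of~\cite[Lemma~2]{NVKV24} requires $\OPT_i$ to exceed $w''\OPT$.

\medskip\noindent\underline{\textbf{Tightness.}}
Both error terms in (ii) are needed. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
\textbf{Lower bounds.}
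\begin{enumerate}
\item[(a)] Let $k\ge2$ and $\alpha\le1/2$, and let $d$ be at least a large constant times $\log n$. Let $h\le n/k$ be a positive integer with $h<\frac1\epsilon\ln\frac{n-1}{2\beta}$. There are fixed requests $z_1,\dots,z_n$ with the following property. If an $\epsilon$-DP mechanism outputs $(\hC,\hC_1,\dots,\hC_n)$, and on every dataset satisfies (ii) for all agents with probability $1-\beta$, then $t\ge2^{-p-2}h$. The same is true for (i), with any $w$.
\item[(b)] Let $p=2$. There is $\alpha_0>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm, private or not, estimates $\OPT_i-\OPT$ within $\alpha_0(\OPT_i-\OPT)+\sqrt n$ with probability $2/3$.
\end{enumerate}
\end{theorem}

So for large $n$, $d=\Omega(\log n)$ and $2\le k\le\epsilon n/\log(n/\beta)$, the optimal additive error is $\Theta_{p,\alpha}(\log(n/\beta)/\epsilon)$.

\subsection{Ratios for $k$-median and $k$-means}

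Byrka et al.~\cite[Sections 3, 5 and 6]{BGH26b} prove the following, as the step before the final reduction in their Theorems 1.2 and 1.4. For every $\delta>0$, a solution of the standard relaxation of a Euclidean instance can be rounded to $k+O_{p,\delta}(1)$ facilities, at a cost of at most $(1+\delta)w$ times its value. Here $w=1.71955$ for $p=1$, and $w=(3^p+2)/3$ for $p\ge2$. These numbers are therefore rounding factors. Our mechanism never runs the rounding, and needs only that the rounded solution exists.

\begin{corollary}\label{cor:median}
For $k$-median, Theorem~\ref{thm:main} holds with ratio $1.71955(1+\alpha)$ and $t=O_\alpha(\log(n/\beta)/\epsilon)$.
\end{corollary}

\begin{corollary}\label{cor:means}
For $k$-means, Theorem~\ref{thm:main} holds with ratio $\frac{11}3(1+\alpha)$ and $t=O_\alpha(\log(n/\beta)/\epsilon)$.
\end{corollary}

\subsection{Ratios from an arbitrary clustering algorithm}

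The factor $w$ enters only in line~5, which estimates the single number $\OPT$. Any algorithm for unconstrained clustering can be used there, at a running time that is polynomial for fixed $\epsilon$ and $\beta$. The proof is in Appendix~\ref{app:black}.

\begin{theorem}\label{thm:black}
\textbf{Black-box ratio.} Suppose that unconstrained Euclidean $(k,p)$-clustering has a non-private polynomial-time $w$-approximation. Then an $\epsilon$-DP mechanism achieves the conclusions of Theorem~\ref{thm:main} with this $w$, in time $n^{O_{p,\alpha}(\log(1/\beta)/\epsilon)}d$.
\end{theorem}

\section{Conclusions}

Privately releasing $k$ good centers requires additive error at least linear in $k$. Privately telling all $n$ agents the price of their requests requires only $\Theta(\log(n/\beta)/\epsilon)$, and the prices can be computed in polynomial time up to an arbitrarily small fraction of the cost. Our results are theoretical, and we report no experiments. The constants are large, and the exponent of $n$ in our running time depends on $\alpha$, whereas in~\cite{NVKV24} only the exponent of $k/\beta$ does. It remains open to find a practical mechanism with these guarantees, and to make the running time in Theorem~\ref{thm:black} polynomial in all parameters.

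\appendix

\section{Additional proofs for the linear relaxation}\label{app:lp}

In the appendices, $O(\cdot)$ hides constants that depend only on $p$. The first lemma is the filtering argument of~\cite{CGTS99}, written for general $p$.

\begin{lemma}\label{lem:gap}
For all $X$ and $\mathcal F$, we have $\OPT\le8^p\,\LP$.
\end{lemma}

\begin{proof}
Let $C_x$ be the cost of $x$ in an optimal fractional solution. Scan the points by increasing $C_x$. Move $x$ to an earlier representative within distance $4C_x^{1/p}$ if there is one, and otherwise make $x$ a representative. The $p$th powers of the moves sum to at most $4^p\LP$. If representative $j$ ends with $\omega_j$ points, then $\sum_j\omega_jC_j\le\LP$. Let $n'$ be the number of representatives. We may assume $n'>k$.

Let $D_j$ be the distance from $j$ to the nearest other representative, so that $D_j>4C_j^{1/p}$. Let $e_j$ be the fraction of $j$ assigned at distance at least $D_j/2$. Then $e_jD_j^p\le2^pC_j$, and so $e_j\le1/2$. The open balls of radius $D_j/2$ are disjoint. Hence $\sum_j(1-e_j)\le k$, that is, $\sum_j2e_j\ge2(n'-k)$. Since $2e_j\in[0,1]$, the $2(n'-k)$ smallest values of $\omega_jD_j^p$ sum to at most $\sum_j2e_j\omega_jD_j^p\le4^p\LP$.

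With ties broken by a fixed order on pairs, the nearest-neighbor graph of the representatives is a forest. So $n'-k$ of these $2(n'-k)$ representatives are pairwise nonadjacent. Move their points to their nearest neighbors. Now only $k$ locations are occupied, and Minkowski's inequality gives $\OPT^{1/p}\le4\LP^{1/p}+4\LP^{1/p}$.
\end{proof}

The usual candidate centers depend on the data, which would spoil the sensitivity of the relaxation. We use a very large fixed set of facilities and compress the program without changing its value.

\begin{lemma}\label{lem:lp}
For datasets in $\B\subset\R^m$ there is a function $L(X)\ge0$ of sensitivity $2^p$, equal to the value of a linear program that can be built in time $\eta^{-O(m)}\mathrm{poly}(n)$. For a fixed finite set $\mathcal F$ it satisfies
\[
L(X)\le\OPT\le24^p(L(X)+1)\qquad\text{and}\qquad \LP^{1/p}\le(1+\eta)L(X)^{1/p}+1 .
\]
\end{lemma}

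\begin{proof}
Subdivide $[-1,1]^m$ dyadically until the cubes have diameter at most $1/n$. The facilities are the finest closed cubes that meet $\B$. For a facility $Q$ and $x\in\B$, let $Q^x$ be the largest ancestor $Q'$ of $Q$, possibly $Q$ itself, with $\diam Q'\le\eta\dist(x,Q')$. Put $Q^x=Q$ if there is none. Let $\kappa(x,Q)=\dist(x,Q^x)^p\in[0,2^p]$, and let $L(X)$ be the value of the relaxation with these costs. The feasible region does not depend on $X$, and each point contributes at most $2^p$ to the objective. So $L$ has sensitivity $2^p$.

For every $c\in Q$,
\[
\kappa(x,Q)^{1/p}\le\|x-c\|\le(1+\eta)\kappa(x,Q)^{1/p}+1/n .
\]
The left inequality gives $L(X)\le\OPT$. Let $\mathcal F$ contain one point from each facility. The right inequality and Minkowski's inequality give the bound on $\LP$. Lemma~\ref{lem:gap} then gives $\OPT^{1/p}\le8(2L(X)^{1/p}+1)\le24(L(X)+1)^{1/p}$.

To compute $L(X)$, start from $[-1,1]^m$. Split a cube $Q'$ that is not of the finest size whenever $\diam Q'>\eta\dist(x,Q')$ for some $x\in X$, and discard the cubes that miss $\B$. Each point causes at most $(5/\eta+5)^m$ splits at each of the $O(\log(nm))$ depths. So there are $\eta^{-O(m)}\mathrm{poly}(n)$ leaves. For each $x\in X$, all facilities $Q$ in one leaf have the same $Q^x$. Merging facilities with identical costs, by adding their variables, preserves the value of the program. One facility per leaf therefore suffices.
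\end{proof}

\section{Additional proofs for \algo{}}\label{app:main}

Theorem~\ref{thm:main} is immediate if $n\le t_0$, with $t=2^pt_0$. So assume $n>t_0$. Until Section~\ref{sec:finish}, $X$ is the projected dataset and all optima refer to it.

With probability $1-\beta/4$, all noisy values are within $O(\log(n/\beta)/\epsilon)=O(\eta^Kt_0)$ of the true ones. Assume this. For large $K$ these errors are less than each of $t_0-1$, $\lambda$ and $\eta\Phi/s$. Lemma~\ref{lem:lp} gives
\begin{equation}\label{eq:phi}
\max\{\OPT,t_0\}\le\Phi\le24^p(\OPT+2t_0).
\end{equation}
In particular $\Phi=O(n)$, so $2\lambda\le n$. We often combine Minkowski's inequality with the following consequence of the mean value theorem, for $x,y,D\ge0$:
\begin{equation}\label{eq:mink}
\text{if }|x^{1/p}-y^{1/p}|=O(\eta)D^{1/p}\text{ and }\min\{x,y\}\le D,\text{ then }|x-y|=O(\eta)D .
\end{equation}

\subsection{Anchors}

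\begin{lemma}\label{lem:anchor}
With probability $1-\beta/4$, the set $H$ is nonempty and the following hold.
\begin{enumerate}
\item[(A1)] The balls $B(a,3\rho_a)$, $a\in H$, are disjoint.
\item[(A2)] Each ball $B(a,2r_a)$ contains at least $\lambda/(2r_a^p)$ points of $X$.
\item[(A3)] Let $P\subseteq X$ be nonempty, let $o\in\B$, and define $r_*$ by $|P|\,r_*^p=4\lambda+2\cost_P(o)$. Then some anchor $a$ has $r_a\le2r_*$ and $\|a-o\|\le14r_*/\eta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(A1) holds by construction. For a candidate $y$ at level $r$, let $\omega=r^p|X\cap B(y,2r)|$. Given the earlier levels, $N=|X_r\cap B(y,2r)|$ is binomial with mean $T\omega/\lambda$. Toss the acceptance coin of every candidate, whether or not it is skipped. If $\omega\le\lambda/2$, the coin accepts with probability at most $\E\,2^{N-T}\le e^{T/2}2^{-T}\le e^{-T/6}$. If $\omega\ge2\lambda$, it rejects with probability at most $\Pr[N<T]\le e^{-T/4}$, by the Chernoff bound. There are at most $n^2\,60^m$ candidates in all, so with probability $1-\beta/4$ neither mistake occurs. This gives (A2). Also, the accepted balls of a level are disjoint and contain at least $\lambda/2\ge2$ points each, so no level ends early.

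For $y\in\B$ and a power of two $r\le1$, call $(y,r)$ \emph{heavy} if $r^p|X\cap B(y,r)|\ge2\lambda$. This forces $r\ge1/n$. We claim that some point accepted at level $r$ is then within $5r$ of $y$. Let $y'$ be the rounding of $y$ to $\N_r$. If $r=1$, then $y'$ is a candidate. If $r<1$, then $(y,2r)$ is heavy, so by induction $y'$ is within $11r$ of a point accepted at level $2r$, and is again a candidate. Since $B(y',2r)\supseteq B(y,r)$, the point $y'$ is either accepted or within $4r$ of an accepted point. This proves the claim.

By the rule for keeping anchors, each heavy pair $(y,r)$ therefore has an anchor $a$ with $r_a\le r$ and $\|a-y\|\le5r+6r/\eta^2\le7r/\eta^2$. The pair $(0,1)$ is heavy, so $H\neq\emptyset$.

For (A3), any anchor works if $r_*>1$. Otherwise choose a power of two $r\le1$ with $r_*\le r<2r_*$. By Markov's inequality at least half of $P$ lies in $B(o,r_*)$. So $(o,r)$ is heavy, and (A3) follows.
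\end{proof}

Assume the conclusions of Lemma~\ref{lem:anchor} from now on.

\subsection{The flat case}

\begin{lemma}\label{lem:flat}
If $|H|<k-s_0$, then $\OPT^{[j-1]}-\OPT^{[j]}=O(\eta\Phi)$ for every $j\ge k$.
\end{lemma}

\begin{proof}
Take an optimal solution with $j$ centers, and let $P_o$ be the cluster of center $o$. We may assume that all $j$ clusters are nonempty. The total cost is at most $\Phi$, so at most $s_0$ clusters cost more than $\Phi/s_0=\lambda/\eta$. More than $|H|$ centers remain, and two of them, $o$ and $o'$, have the same nearest anchor. Say $\dist(o,H)\ge\dist(o',H)$. Then $\|o-o'\|\le2\dist(o,H)$, and (A3) gives
\[
|P_o|\,\|o-o'\|^p=O(\eta^{-2p}\lambda/\eta)=O(\eta\Phi).
\]
Hence $\cost_{P_o}(o')=O(\eta\Phi)$. Delete $o$ and assign its cluster to $o'$.
\end{proof}

\subsection{The clustered case}

In this subsection and the next, $|H|\ge k-s_0$. Let $S$ have at most $k$ centers. An anchor $a$ is \emph{served} if $\dist(a,S)\le\eta\rho_a=r_a/\eta$. It is \emph{simple} if it is served and $B(a,3\rho_a)$ contains exactly one center. In that case every point of $G_a$ is strictly closer to this center than to any other.

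Let $u(S)$ be the number of unserved anchors. Property (A2) holds for $Y$ as well as for $X$. For an unserved anchor $a$, the points it counts are at distance at least $r_a/(2\eta)$ from $S$. Therefore
\begin{equation}\label{eq:unserved}
\lambda\,u(S)=O(\eta^p)\min\{\cost_X(S),\cost_Y(S)\}.
\end{equation}
The disjoint balls of the $|H|-u(S)$ served anchors each contain a center. So at most $s_0+u(S)$ of them contain two or more, and
\begin{equation}\label{eq:simple}
\text{at most }s_0+2u(S)\text{ anchors are not simple.}
\end{equation}
Note that $s_0\lambda=\eta\Phi$, and that $\cost_{G_a}(a)=O(\lambda)$ for $a\in A$.

\begin{lemma}\label{lem:struct}
We have $|H\setminus A|=O(\Phi/\lambda)$ and $\cost_Y(H)=O(\eta^{-2p}\Phi)$.
\end{lemma}

\begin{proof}
Take an optimal unconstrained solution for $X$, with clusters $P_o$. Call $(b,o)$ a \emph{good pair} if $b$ is a simple anchor, $o$ is its center, and $\cost_{P_o}(o)\le\lambda$. At most $\Phi/\lambda$ clusters cost more than $\lambda$. By~\eqref{eq:unserved} and~\eqref{eq:simple}, only $O(\Phi/\lambda)$ anchors are in no good pair. Since $k\le|H|+s_0$, the same bound holds for centers.

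Let $(b,o)$ be good. Then $G_b\subseteq P_o$, so (A2) and $\cost_{P_o}(o)\le\lambda$ give $\|o-b\|\le2r_b+2^{1/p}r_b\le4r_b$. Apply (A3) to $P_o$ and $o$, obtaining $r_*$ and $a$. If $a=b$, then $r_b\le2r_*$. Otherwise (A1) gives $3\rho_b<\|a-b\|\le14r_*/\eta^2+\rho_b$, so $r_b\le7r_*$. In both cases $\|o-b\|\le28r_*$. Since $|P_o|r_*^p\le6\lambda$,
\[
\cost_{G_b}(b)^{1/p}\le\cost_{P_o}(b)^{1/p}\le\lambda^{1/p}+28(6\lambda)^{1/p}\le200\lambda^{1/p}.
\]
Thus $b\in A$, which proves the first claim.

For the second claim, contracted points cost nothing. If $(b,o)$ is good and $x\in P_o\setminus G_b$, then $\|x-o\|\ge(1-\eta)\|x-b\|$. These points cost $O(\Phi)$ in total. Each of the other $O(\Phi/\lambda)$ clusters has $\cost_{P_o}(H)=O(\eta^{-2p})(\lambda+\cost_{P_o}(o))$, by (A3). Summing gives the claim.
\end{proof}

The next lemma removes the dependence on $k$: contraction lowers every fixed-center optimum by nearly the same amount.

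\begin{lemma}\label{lem:contract}
For every $z\in\B\cup\{\bot\}$, we have $|\OPT_X(z)-\OPT_Y(z)-\Gamma|=O(\eta)(\OPT_X(z)+\Phi)$.
\end{lemma}

\begin{proof}
For $a\in A$ let $o_a$ be an optimal single center for $G_a$. Minkowski's inequality gives $|G_a|\,\|o_a-a\|^p\le2^p\cost_{G_a}(a)=O(\lambda)$. By (A2), $\|o_a-a\|=O(r_a)$, so $o_a\in B(a,\eta\rho_a)$.

Let $S\subset\B$ be feasible for $z$. For each served $a\in A$ choose a nearest center $c_a\in S$. These centers are distinct by (A1). Let $A_1$ be the set of served $a\in A$ with $c_a\ne z$, so that $|A\setminus A_1|\le u(S)+1$. Form $S^\flat$ by replacing $c_a$ with $a$, and $S^\sharp$ by replacing $c_a$ with $o_a$, for all $a\in A_1$. Both are feasible for $z$.

Let $X_0=X\setminus\bigcup_{a\in A_1}G_a$, and let $Y_0$ be the corresponding part of $Y$. Both lie outside every ball $B(a,\rho_a)$ with $a\in A_1$, while $c_a$ moves within $B(a,\eta\rho_a)$. So the distance from a point of $X_0$ or $Y_0$ to a center grows by a factor of at most $\frac{1+\eta}{1-\eta}$. Hence
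\begin{equation}\label{eq:snap}
\cost_Y(S^\flat)\le(1+O(\eta))\cost_{Y_0}(S),\qquad
\cost_X(S^\sharp)\le\Gamma+(1+O(\eta))\cost_{X_0}(S).
\end{equation}
Let $D=\min\{\cost_X(S),\cost_Y(S)\}+\Phi$. The $p$th powers of the moves from $X_0$ to $Y_0$ sum to $O(\lambda)(u(S)+1)$, which is $O(\eta^p)D$ by~\eqref{eq:unserved}. So~\eqref{eq:mink} gives
\begin{equation}\label{eq:rest}
|\cost_{X_0}(S)-\cost_{Y_0}(S)|=O(\eta)D .
\end{equation}
If $a\in A_1$ is simple, then $\cost_{G_a}(S)\ge\cost_{G_a}(o_a)$. By~\eqref{eq:simple}, at most $s_0+2u(S)+1$ other anchors belong to $A$, and each contributes $O(\lambda)$ to $\Gamma$. Thus
\begin{equation}\label{eq:groups}
\cost_X(S)\ge\cost_{X_0}(S)+\Gamma-O(\eta)D .
\end{equation}
Take $S$ optimal for $X$. Then~\eqref{eq:snap}--\eqref{eq:groups} give $\OPT_Y(z)+\Gamma\le\OPT_X(z)+O(\eta)(\OPT_X(z)+\Phi)$. In particular, $\OPT_Y(z)=O(\OPT_X(z)+\Phi)$. Now take $S$ optimal for $Y$. Then~\eqref{eq:snap} and~\eqref{eq:rest} give $\OPT_X(z)\le\Gamma+\OPT_Y(z)+O(\eta)(\OPT_Y(z)+\Phi)$, which completes the proof.
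\end{proof}

\begin{lemma}\label{lem:local}
For every $z\in\B\cup\{\bot\}$ there is a local set $S'\subset\B$, feasible for $z$, with $\cost_Y(S')\le(1+O(\eta))\OPT_Y(z)$.
\end{lemma}

\begin{proof}
Let $S$ attain $\OPT_Y(z)$. First suppose that $\cost_Y(S)\le\eta^{-p}\Phi$, and take $S'=S^\flat$ from the previous proof. Its cost is bounded by~\eqref{eq:snap}. It contains $A_1$, so Lemma~\ref{lem:struct} and~\eqref{eq:unserved} give
\[
|H\setminus S'|\le|H\setminus A|+u(S)+1=O(\Phi/\lambda),\qquad |S'\setminus H|\le s_0+|H\setminus S'|=O(\Phi/\lambda).
\]
Since $\Phi/\lambda=\eta^{-2p-2}$, both numbers are at most $s-2$. This case includes $z=\bot$, because $\OPT_Y(\bot)=O(\Phi)$ by Lemma~\ref{lem:contract}. Let $S_0$ be the set obtained for $z=\bot$. It has $\cost_Y(S_0)=O(\Phi)$.

Now suppose that $\cost_Y(S)>\eta^{-p}\Phi$. If $|S_0|<k$, let $S'=S_0\cup\{z\}$. Otherwise map each of the $k$ centers of $S_0$ to a nearest center of $S$. If one of them maps to $z$, obtain $S'$ from $S_0$ by replacing it with $z$. If none does, two of them map to the same center $c$, and we replace these two with $c$ and $z$. In every case $S'$ is local and feasible for $z$, and $\dist(o,S')\le\dist(o,S)$ for all $o\in S_0$. Hence $\dist(y,S')\le\dist(y,S)+2\dist(y,S_0)$ for every $y$. Since $\cost_Y(S_0)=O(\eta^p)\cost_Y(S)$, Minkowski's inequality finishes the proof.
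\end{proof}

\subsection{Accuracy of the sketch}

We first show that constantly many points represent all the functions $f_S$, whatever the dimension and the number of anchors. This is why the final error has only one logarithm.

A class of functions \emph{$\gamma$-shatters} $v_1,\dots,v_D$ if there are thresholds $\tau_1,\dots,\tau_D$ such that, for every $\sigma\in\{\pm1\}^D$, some $f$ in the class has $\sigma_j(f(v_j)-\tau_j)\ge\gamma$ for all $j$. Let $\mathrm{fat}(\gamma)$ be the largest such $D$. Mendelson and Vershynin~\cite[Theorem~1]{MV03} prove the following, with absolute constants $c_1,c_2>0$. For every class of functions bounded by $1$, every probability measure $\mu$ and every $0<\gamma<1$, the class has a $\gamma$-cover in $L_2(\mu)$ of size at most $(2/\gamma)^{c_1\mathrm{fat}(c_2\gamma)}$.

\begin{lemma}\label{lem:sparse}
There is $M=\eta^{-O(1)}$, depending only on $p$ and $\eta$, with the following property. For every probability measure $\nu$ on $U\setminus H$ there are $v_1,\dots,v_M\in U$ such that
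\[
\Big|\frac1M\sum_{j=1}^Mf_S(v_j)-\E_\nu f_S\Big|\le\eta^{3p+1}\qquad\text{for all }S\in\Loc .
\]
\end{lemma}

\begin{proof}
Let $y(v)$ be either of the maps $v\mapsto v$ and $v\mapsto a_v$. Consider two classes of functions on $U\setminus H$, where $\dist(\cdot,\emptyset)=\infty$:
\begin{align*}
\mathcal G_1&=\big\{v\mapsto\min\{\|y(v)-c\|/\ell_v,\,1\}\ :\ c\in\R^m\big\},\\
\mathcal G_2&=\big\{v\mapsto\min\{\dist(y(v),H\setminus R)/\ell_v,\,1\}\ :\ R\subseteq H,\ |R|\le s\big\}.
\end{align*}
Suppose that one of them $\gamma$-shatters $v_1,\dots,v_D$. Write $y_j=y(v_j)$ and $\ell_j=\ell_{v_j}$. The thresholds must lie in $[\gamma,1-\gamma]$.

\emph{The class $\mathcal G_1$.} Let $\ell_1$ be the smallest $\ell_j$, and translate so that $y_1=0$. Consider only sign patterns with $\sigma_1=-1$. A center $c_\sigma$ that realizes such a pattern has $\|c_\sigma\|\le\ell_1$. The all-negative pattern then shows that $\|y_j\|\le2\ell_j$. Squaring the shattering inequalities gives
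\[
\sigma_j\big(\|y_j-c_\sigma\|^2/\ell_j^2-\tau_j^2-\gamma^2\big)\ge2\tau_j\gamma\ge2\gamma^2 .
\]
Sum over $j\ge2$ and average over uniform signs $\sigma_2,\dots,\sigma_D$. The terms without $c_\sigma$ have mean zero, so
\[
2\gamma^2(D-1)\le\ell_1^2\,\E\Big|\sum_{j\ge2}\frac{\sigma_j}{\ell_j^2}\Big|+2\ell_1\,\E\Big\|\sum_{j\ge2}\frac{\sigma_jy_j}{\ell_j^2}\Big\|\le\sqrt{D-1}+4\sqrt{D-1}.
\]
Hence $D=O(\gamma^{-4})$.

\emph{The class $\mathcal G_2$.} Let $H_j=H\cap B(y_j,\tau_j\ell_j)$. The function indexed by $R$ exceeds $\tau_j$ at $v_j$ exactly when $H_j\subseteq R$. The all-positive pattern shows that $|\bigcup_jH_j|\le s$. The pattern of $R$ depends only on $R\cap\bigcup_jH_j$, so $2^D\le2^s$.

Put $\zeta=\eta^{3p+1}$ and $\gamma=\zeta/(8p(s+1))$. For $S\in\Loc$, each of the two terms of $f_S$ is the $p$th power of the minimum of one function from $\mathcal G_2$ and at most $s$ functions from $\mathcal G_1$. Given $\mu$, replace each of these functions by a member of a $\gamma$-cover, truncated to $[0,1]$. This changes $f_S$ by at most $2p(s+1)\gamma=\zeta/4$ in $L_1(\mu)$. By~\cite{MV03}, the class $\{f_S\}$ thus has a $\zeta/4$-cover in $L_1(\mu)$ of size at most $N$, where $\ln N=\eta^{-O(1)}$ does not depend on $\mu$.

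Draw $v_1,\dots,v_M$ independently from $\nu$. Apply symmetrization, and use the cover for the empirical measure. The maximal inequality for finitely many Rademacher sums bounds the expected largest deviation by $2\big(\zeta/4+\sqrt{2\ln(2N)/M}\big)$. This is at most $\zeta$ for $M=\lceil32\ln(2N)/\zeta^2\rceil$.
\end{proof}

\begin{lemma}\label{lem:sketch}
In the clustered case, with probability $1-\beta/4$, every $z\in\B\cup\{\bot\}$ satisfies
\[
|V(z)-\OPT_X(z)|=O(\eta)(\OPT_X(z)+\Phi).
\]
\end{lemma}

\begin{proof}
\emph{Rounding.} Let $Y'=\pi(Y)$. For all $y,c\in\B$ we have
\[
\|\pi(c)-c\|\le\eta^3\dist(c,H)+1/n\le\eta^3\|y-c\|+\eta^3\dist(y,H)+1/n .
\]
Let $S'$ arise from $S\subset\B$ by applying $\pi$ to some of its centers. It follows that
\[
|\dist(\pi(y),S')-\dist(y,S)|\le\eta^3\dist(y,S)+2\eta^3\dist(y,H)+2/n .
\]
By Lemma~\ref{lem:struct} and $\Phi\ge\eta^{-p}$, the $\ell_p$ norm of the right side over $y\in Y$ is $O(\eta)(\cost_Y(S)+\Phi)^{1/p}$. So~\eqref{eq:mink} gives
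\begin{equation}\label{eq:round}
|\cost_{Y'}(S')-\cost_Y(S)|=O(\eta)(\cost_Y(S)+\Phi).
\end{equation}
Taking $S=S'=H$ shows that $W_*:=\sum_{v\in Y'}\ell_v^p=O(\eta^{-3p}\Phi)$.

\emph{Truncation.} The distances $\dist(v,S)$ and $\dist(a_v,S)$ differ by at most $\eta\ell_v$. If both are at most $\ell_v$, then $\ell_v^pf_S(v)=\dist(v,S)^p-\dist(a_v,S)^p$. Otherwise the distances differ by at most $2\eta\dist(v,S)$, and both sides of this equation are $O(\eta)\dist(v,S)^p$ in absolute value. Summing over $v\in Y'$ gives
\begin{equation}\label{eq:trunc}
\Big|\cost_{Y'}(S)-\sum_{a\in H}n_a\dist(a,S)^p-g(S)\Big|=O(\eta)\cost_{Y'}(S).
\end{equation}

\emph{Noise.} Apply Lemma~\ref{lem:sparse} to the measure that gives each point $v$ of $Y'$ mass $\ell_v^p/W_*$, and take $W=\lfloor W_*\rfloor$. If $W_*=0$, simply take $W=0$. The resulting function is within $\eta^{3p+1}W_*+1=O(\eta\Phi)$ of $g$ on $\Loc$. The logarithm of the number of choices for $\tilde g$ is $\eta^{-O(1)}\log(n/\beta)$, and the score has sensitivity $O(\eta^{-p})$. So with probability $1-\beta/4$ the exponential mechanism loses at most $\eta^{-O(1)}\log(n/\beta)/\epsilon$, which is at most $\eta t_0$ for large $K$.

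For $S\in\Loc$, at most $s$ anchors have $\dist(a,S)\ne0$. So the noise in the counts contributes $O(\eta\Phi)$. With~\eqref{eq:trunc} we obtain
\begin{equation}\label{eq:sketch}
|\tcost(S)-\cost_{Y'}(S)|=O(\eta)(\cost_{Y'}(S)+\Phi)\qquad\text{for all }S\in\Loc .
\end{equation}

\emph{Minimization.} Apply $\pi$ to all centers of the set given by Lemma~\ref{lem:local}. Since $\pi$ fixes $H$, the result lies in $\Loc$, and it contains $\pi(z)$ if $z\neq\bot$. Conversely, every set in the minimum of line~8 arises from a set feasible for $z$ by applying $\pi$ to at most one center. By~\eqref{eq:round} and~\eqref{eq:sketch}, this minimum is within $O(\eta)(\OPT_Y(z)+\Phi)$ of $\OPT_Y(z)$. Now use $|\tilde\Gamma-\Gamma|\le\lambda$ and Lemma~\ref{lem:contract}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:finish}

The events for the projection, the Laplace noise, the anchors and the exponential mechanism all hold with probability at least $1-\beta$. Let $z$ be $\bot$ or a request. We claim that
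\begin{align}
\OPT_X(z)-\theta\le V(z)&\le(1+\alpha/2)w\,\OPT_X(z)+\theta,\label{eq:a}\\
\big|V(z)-V(\bot)-(\OPT_X(z)-\OPT)\big|&\le\theta,\label{eq:b}
\end{align}
where $\theta=O((k_++1)\eta)\,(\OPT_X(z)+t_0)$.

In the clustered case this follows from Lemma~\ref{lem:sketch} and~\eqref{eq:phi}. In the flat case $V$ is constant and $\OPT\le\OPT_X(z)\le\OPT^{[k-1]}$, so Lemma~\ref{lem:flat} gives~\eqref{eq:b}. The upper bound in~\eqref{eq:a} follows from $L(X)\le\OPT$. For the lower bound, Lemma~\ref{lem:lp} and~\eqref{eq:mink} give $\LP\le\tilde L+O(\eta\Phi)$. Apply Lemma~\ref{lem:flat} for $j=k,\dots,k+k_+$, and then Definition~\ref{def:round}:
\[
\OPT_X(z)\le\OPT^{[k+k_+]}+O((k_++1)\eta\Phi)\le(1+\alpha/2)w\tilde L+O((k_++1)\eta\Phi).
\]
This proves the claim.

By~\eqref{eq:jl}, the inequalities~\eqref{eq:a} and~\eqref{eq:b} remain true for the optima in the original space, with a larger constant in $\theta$. By the choice of $\eta$, we may then take $\theta=\frac\alpha{20}(\OPT_X(z)+t_0)$. For $\alpha\le1$,
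\[
\big(1+\tfrac\alpha{10}\big)\big(1-\tfrac\alpha{20}\big)\ge1
\qquad\text{and}\qquad
\big(1+\tfrac\alpha{10}\big)\big(1+\tfrac\alpha2+\tfrac\alpha{20}\big)\le1+\alpha .
\]
So~\eqref{eq:a} gives (i), with additive term $2t_0$. The explanation of agent $i$ equals $(1+\frac\alpha{10})(V(\Pi z_i)-V(\bot))$, which is nonnegative by construction. By~\eqref{eq:b}, its error is at most $\frac\alpha{10}\OPT_i+1.1\,\theta\le\alpha\OPT_i+t_0$. This gives (ii). The theorem holds with $t=2^pt_0$. \qed

\section{Additional proofs for the lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) We use a packing argument~\cite{HT10}. For $d$ as in the statement, $\B$ contains $n+k-1$ points at pairwise distance at least $1$. Let $n$ of them be $z_1,\dots,z_n$. The dataset $X^i$ has its first $h$ points at $z_i$. Its other points are spread over the remaining $k-1$ sites, with at least $h$ at each, in the same way for all $i$.

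On $X^i$ we have $\OPT=\OPT_i=0$. For $j\ne i$, a solution that contains $z_j$ leaves one of the $k$ occupied sites at distance at least $1/2$ from every center. So $\OPT_j\ge2^{-p}h$.

Suppose that $t<2^{-p-2}h$. Let $\mathcal E_i$ be the event that agent $i$ is the only agent whose explanation is at most $t$. On $X^i$, guarantee (ii) implies $\mathcal E_i$, because every other explanation is at least $2^{-p-1}h-t>t$. The events $\mathcal E_i$ are disjoint, and $X^i$ differs from $X^1$ in $h$ entries. Group privacy gives
\[
\beta\ge\sum_{i\ge2}\Pr_{X^1}[\mathcal E_i]\ge(n-1)e^{-\epsilon h}(1-\beta)>\beta,
\]
a contradiction. For (i), define $\mathcal E_i$ using the numbers $\hC_j$ in place of the explanations.

(b) Awasthi et al.~\cite{ACKS15} show that it is NP-hard to approximate the optimal $k$-means value within some constant factor greater than $1$. Their instances consist of $N>k$ distinct $0/1$ vectors with two ones each. Scale these by $1/5$ and repeat each $N^4$ times. Then $n=N^5$, the data lie in $B(0,1/3)$, and $\OPT^{[k]}=\Omega(N^4)$.

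Let $z$ be a unit vector. Every data point is at least as far from $z$ as from any point of $B(0,1/3)$. So with $j\ge2$ centers, the exact explanation for $z$ is $\OPT^{[j-1]}-\OPT^{[j]}$. These numbers are nonnegative, and their sum over $j=k+1,\dots,N$ is $\OPT^{[k]}$. Estimate each of them, taking medians of repeated runs. The sum estimates $\OPT^{[k]}$ within $\alpha_0\OPT^{[k]}+N^{7/2}=(\alpha_0+o(1))\OPT^{[k]}$. For small $\alpha_0$ this solves an NP-hard problem.
\end{proof}

\section{Additional proofs for arbitrary clustering algorithms}\label{app:black}

\begin{proof}[Proof of Theorem~\ref{thm:black}]
If $w>8^p$, use Theorem~\ref{thm:main}. Otherwise run \algo{} with $k_+=0$, changing only line~5. By Lemma~\ref{lem:flat} and Section~\ref{sec:finish}, it suffices to find an $\epsilon_0$-DP number $V$ such that, with probability $1-\beta/4$,
\[
\OPT-O(\eta\Phi)\le V\le w\,\OPT+\eta\Phi .
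\]
The flat case does not build the sketch, so this budget and this failure probability are available. We use the shifted inverse method~\cite{FDY22,LRSS25}, in the form given in~\cite{SS26}.

Let $J=\lceil w/\eta\rceil+1$ and $h=\lceil(J/\epsilon_0)\ln(8J/\beta)\rceil$. For large $K$ we have $2h+1\le\eta t_0<n$. For $I\subseteq[n]$ with $|I|=2h$, let $\mathcal A_I$ be the cost that the given algorithm finds on $X$ with the entries in $I$ removed. If the algorithm is randomized, amplify it, and draw the coins for each $I$ in advance. With probability $1-\beta/8$, every $\mathcal A_I$ lies in $[\OPT-2^{p+1}h,\ w\,\OPT]$.

For $0\le j<J$, let $\psi_j$ be the least size of a set $I_0\subseteq[n]$ such that $\mathcal A_I\le j\eta\Phi$ for all $I\supseteq I_0$ of size $2h$. The condition is vacuous when $|I_0|=2h+1$, so $\psi_j\le2h+1$. For fixed coins, $\psi_j$ has sensitivity $1$: if entry $i$ changes, then $I_0\cup\{i\}$ is a valid set for the new dataset. Release all $\psi_j$ with Laplace noise of scale $J/\epsilon_0$. This is $\epsilon_0$-DP, and with probability $1-\beta/8$ every error is at most $h$. Let $V=j\eta\Phi$ for the least $j$ whose released value is at most $h$, and $V=0$ if there is none.

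If $j\eta\Phi\ge w\,\OPT$, then $\psi_j=0$. Such an index $j<J$ exists by~\eqref{eq:phi}. If $j\eta\Phi<\OPT-2^{p+1}h$, then $\psi_j=2h+1$. So $V$ lies in the required interval. Exhaustive search computes all $\psi_j$ in time $n^{O(h)}$.
\end{proof}

\end{document}
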